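# Existence and Optimal Control for Steady 3D Stokes and Navier–Stokes Flows with Variable Density and Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary flows of a nonhomogeneous incompressible fluid in a bounded Lipschitz domain of dimension two or three, without symmetry assumptions. The velocity satisfies mixed Dirichlet and Navier slip conditions, and a bounded measurable density is prescribed on the inflow set. For the Stokes system the data may be arbitrarily large; with inertia, we assume an inequality of Leray–Hopf type. If the viscosity depends only on position, we construct a weak solution that attains all the boundary data. If it also depends on the density, we construct, for each $\varepsilon>0$, a weak solution of the full system that attains the prescribed density outside a part of the inflow set carrying flux at most $\varepsilon$. We remove this exceptional set for a class of Stokes flows with small contrast, but not in general. The main tool is a compact density operator that replaces the stream function representation of the planar theory. Optimal distributed and boundary controls exist among the flows generated by this operator. For density-independent viscosity and suitable controls and costs, they also exist among all weak solutions.

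## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$ and outward normal $n$. This paper concerns the system

$$
\begin{cases}
\kappa\operatorname{div}(\rho u\otimes u)-\operatorname{div}[\mu(x,\rho)D(u)]+\nabla\pi=\rho f,\\
\operatorname{div}(\rho u)=0,\qquad \operatorname{div}u=0
\end{cases}\quad\text{in }\Omega \tag{1}
$$

for the velocity $u$, the pressure $\pi$ and the density $\rho$. Here $D(u)=\frac12(\nabla u+\nabla u^\top)$, $\mu$ is the viscosity, and $f$ is a distributed control. We take $\kappa=0$ for Stokes flow and $\kappa=1$ for Navier–Stokes flow.

The boundary consists of disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, and $\Gamma_D=\Gamma_1\cup\Gamma_2$ has positive surface measure. Given a fixed field $u_0$, a boundary control $g$ acting on $\Gamma_2$, and a friction coefficient $\alpha\ge0$, we require

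$$
u=u_g:=u_0+g\ \text{ on }\Gamma_D,\qquad u\cdot n=0,\quad[\mu D(u)n+\alpha u]_{\rm tang}=0\ \text{ on }\Gamma_3. \tag{2}
$$

The density is prescribed wherever fluid enters:

$$
\rho=\rho_0\quad\text{on }\Gamma^-:=\{x\in\Gamma_D:\ u_g\cdot n<0\}. \tag{3}
$$

No connectedness or regularity of $\Gamma^-$ is assumed.

Baranovskii, Lenes, Mallea-Zepeda, Rodríguez and Vásquez [1] proved the existence of weak solutions and of optimal controls for $d=2$, $\kappa=0$ and a continuous viscosity $\mu=\mu(x)$. In their work a continuous density is prescribed on one boundary arc, along which $u_0\cdot n$ has a strict sign. They use Frolov's representation $\rho=\eta(\psi)$, where $\psi$ is the stream function [2]. The same representation underlies the control results of [3,4] and the treatment of discontinuous densities by Santos [5]. For further work on the stationary model, see [6,7].

He and Liao [8] extended Frolov's method to density-dependent viscosity in the plane. They reported that no existence theorem was known in three dimensions, even for constant viscosity. He [9] then treated axisymmetric flows and some other symmetry classes, in which the form of the density can again be fixed in advance. We know of no existence theorem for (1)–(3) in three dimensions without symmetry.

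A general three-dimensional flow has no scalar stream function, and its streamlines may remain in $\Omega$ for arbitrarily long times. Convergence of velocities therefore gives no compactness of densities in a region that the limit flow does not connect to the inlet. Such compactness is needed in the term $\mu(x,\rho)D(u)$.

We address this by modifying the density along *entire* streamlines with a long residence time. The modification preserves the continuity equation exactly. Since $\Omega$ has finite volume, these streamlines carry little flux. We implement the idea with three damped transport equations, so only $H^1$ regularity of the velocity is needed.

Our results hold for $d=2,3$, bounded measurable $\rho_0\ge 0$, and viscosity bounded above and away from zero. If $\kappa=1$, we also assume condition (H) below. It holds for small boundary velocities, and for Dirichlet data of any size with zero flux through each component of $\Gamma$.

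- For $\mu=\mu(x,\rho)$, problem (1), (2) has weak solutions that satisfy (3) outside a set of arbitrarily small flux (Theorem 1).
- In the limit, (3) holds exactly, and the stress law holds outside the region not reached from the inlet (Theorem 2). For $\mu=\mu(x)$, the viscosity considered in [1], this gives a weak solution of the complete problem (1)–(3) (Corollary 1).
- For $\mu=\mu(\rho)$, the complete problem is solvable for Stokes flow with Dirichlet conditions and a sufficiently regular domain and boundary velocity. Here the contrast must be small, and the inflow density must be constant outside a region that the homogeneous flow flushes (Theorem 3).
- For coercive, lower semi-continuous costs, optimal controls exist among the flows of Theorem 1. For $\mu=\mu(x)$, under further conditions on the distributed controls and the cost, they exist among all weak solutions of (1)–(3) (Theorem 4).

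We do not prove exact solvability of (1)–(3) for general large data when the viscosity depends on the density.

The transport tools are stationary versions of results of DiPerna and Lions [10] and Boyer [11], and we include their proofs. Related inflow problems are treated in [12] for unsteady nonhomogeneous fluids and in [13] for steady compressible fluids. The stress bound in Theorem 2 uses the div–curl argument of Murat and Tartar [14]. The new ingredient is the density operator (8).

Section 2 contains the preliminaries and the definition of a weak solution. The existence theorems are proved in Section 3, and Section 4 treats the control problem.

## 2. Preliminaries

### 2.1. Notation and Function Spaces

The scalar product and norm of $L^2(\Omega)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. We put $s^\pm=\max\{\pm s,0\}$ and

$$
H_\sigma=\{v\in H^1(\Omega)^d:\operatorname{div}v=0,\ v\cdot n=0\text{ on }\Gamma_3\},\qquad V=\{v\in H_\sigma: v=0\text{ on }\Gamma_D\}.
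$$

By Korn's inequality, $\|v\|_V=\|D(v)\|$ is equivalent to the $H^1$ norm on $V$. The embedding $H^1(\Omega)\subset L^4(\Omega)$ is compact. The trace map is bounded into $L^4(\Gamma)$ and compact into $L^2(\Gamma)$.

We use Bogovskii's operator $\mathcal B$, a bounded linear right inverse of the divergence from mean-zero $L^2(\Omega)$ functions to $H^1_0(\Omega)^d$ [15, Section III.3]. It yields a bounded linear operator $\mathcal E$ that extends $H^{1/2}(\Gamma)$ fields of zero total flux to solenoidal $H^1(\Omega)$ fields.

The following hypotheses are in force throughout.

**(A1)** Constants $0\le\rho_*\le\bar\rho\le\rho^*$ and $0<\mu_*\le\mu^*$ are fixed. The function $\rho_0:\Gamma\to[\rho_*,\rho^*]$ is measurable. The function $\mu:\Omega\times[\rho_*,\rho^*]\to[\mu_*,\mu^*]$ is measurable in $x$ and continuous in $\rho$.

**(A2)** We have $f\in L^2(\Omega)^d$ and $u_0,g\in H^{1/2}(\Gamma)^d$, with $u_0\cdot n=0$ on $\Gamma_3$, $g=0$ outside $\Gamma_2$, and $\int_\Gamma u_g\cdot n=0$.

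**(H)** There are $\theta\in[0,\mu_*)$ and $u^e\in H_\sigma$, with $u^e=u_g$ on $\Gamma_D$, such that
$$
\kappa\rho^*\int_\Omega|u^e|\,|w|\,|\nabla v|\le\theta\|w\|_V\|v\|_V\qquad\text{for all }v,w\in V.
$$

**Lemma 1.** *Condition (H) holds in each of the following cases:*

1. $\kappa=0$;
2. *$\rho^*\|u_g\|_{H^{1/2}}/\mu_*$ is sufficiently small;*
3. *$\Gamma_3=\emptyset$ and $u_g$ has zero flux through every connected component of $\Gamma$.*

**Proof.** In the first two cases take $u^e=\mathcal Eu_g$. The third is Hopf's classical construction. The flux conditions allow us to extend $u_g$ to a compactly supported solenoidal field in $H^1(\mathbb R^d)^d$. This field equals $\operatorname{curl}\Psi$ with $\Psi\in H^2_{\rm loc}\subset L^\infty_{\rm loc}$.

Write $\ell(x)=\operatorname{dist}(x,\Gamma)$. For $\epsilon>0$ there is a smooth cut-off $\zeta$, equal to $1$ near $\Gamma$ and to $0$ for $\ell\ge\epsilon$, with $|\zeta|\le1$ and $|\nabla\zeta|\le\epsilon/\ell$ [15, Section III.6]. For $u^e=\operatorname{curl}(\zeta\Psi)$, Hardy's inequality gives
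$$
\big\||u^e||w|\big\|\le C\big(\epsilon\|\Psi\|_{L^\infty(\Omega)}+\|\nabla\Psi\|_{L^4(\Omega\cap\{\ell<\epsilon\})}\big)\|w\|_V.
$$
The coefficient tends to zero with $\epsilon$. $\square$

### 2.2. The Stationary Transport Equation

In this subsection, $u$ and $u_k$ are solenoidal fields in $H^1(\Omega)^d$. Set $\Gamma_u^\pm=\{\pm u\cdot n>0\}$ and $dm_u=|u\cdot n|\,dS$. For bounded $z$, the expression $u\cdot\nabla z$ means the distribution $\operatorname{div}(zu)$. Let
$$
X_u=\{z\in L^\infty(\Omega):u\cdot\nabla z\in L^1(\Omega)\}.
$$

**Lemma 2** (cf. [10,11]). *Every $z\in X_u$ has a unique trace $\gamma z\in L^\infty(\Gamma,m_u)$ such that*
$$
\int_\Omega\big[(u\cdot\nabla z)\varphi+z\,u\cdot\nabla\varphi\big]=\int_\Gamma\gamma z\,\varphi\,u\cdot n\qquad\text{for all }\varphi\in C^1(\overline\Omega). \tag{4}
$$
*The trace is linear and preserves constant upper and lower bounds. If $z=(z_1,\dots,z_N)\in X_u^N$ and $\beta\in C^1(\mathbb R^N)$, then $\beta(z)\in X_u$ and*
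$$
u\cdot\nabla\beta(z)=\sum_i\partial_i\beta(z)\,u\cdot\nabla z_i,\qquad \gamma\beta(z)=\beta(\gamma z). \tag{5}
$$

**Proof.** Put $r=u\cdot\nabla z$. Since $\Omega$ is Lipschitz, there are a finite open cover $\{O_j\}$ of $\overline\Omega$ and closed balls $B_j$ with the following property: $x+\epsilon y\in\Omega$ whenever $x\in O_j\cap\overline\Omega$, $y\in B_j$, and $\epsilon>0$ is small. Take mollifiers $\omega_j\ge0$ supported in $B_j$, and set $z_j^\epsilon(x)=\int z(x+\epsilon y)\omega_j(y)\,dy$. Define $r_j^\epsilon$ in the same way. On $O_j\cap\Omega$,
$$
u\cdot\nabla z_j^\epsilon-r_j^\epsilon=\int z(x+\epsilon y)\,\frac{u(x+\epsilon y)-u(x)}{\epsilon}\cdot\nabla\omega_j(y)\,dy.
$$
The right-hand side converges in $L^1$ to $-z\operatorname{div}u=0$.

Let $\{\chi_j\}$ be a subordinate smooth partition of unity, and put $z^\epsilon=\sum_j\chi_jz_j^\epsilon$. These functions are smooth on $\overline\Omega$ and obey the same constant bounds as $z$. They converge to $z$ in every $L^p(\Omega)$, $p<\infty$. Since $\sum_j\nabla\chi_j=0$, we also have $u\cdot\nabla z^\epsilon\to r$ in $L^1(\Omega)$.

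The divergence theorem now gives
$$
\int_\Gamma(z^\epsilon-z^\delta)^2\varphi\,u\cdot n\to0\quad\text{as }\epsilon,\delta\to0,\qquad\varphi\in C^1(\overline\Omega).
$$
Such $\varphi$ are dense in $L^1(\Gamma,m_u)$, and the $z^\epsilon$ are uniformly bounded. Hence we may take $\varphi=\operatorname{sign}(u\cdot n)$, and $z^\epsilon$ is Cauchy in $L^2(\Gamma,m_u)$. Call the limit $\gamma z$. Passing to the limit in the classical Green formulas for $z^\epsilon$ and $\beta(z^\epsilon)$ gives (4) and (5). Uniqueness follows from the same density property. $\square$

Note that $X_{-u}=X_u$, with the same trace.

**Lemma 3.** *Suppose that $u_k\rightharpoonup u$ in $H^1$, $z_k\in X_{u_k}$, $z_k\rightharpoonup^* z$ in $L^\infty$, and $u_k\cdot\nabla z_k\rightharpoonup r$ in $L^1$. Suppose also that $h\in L^\infty(\Gamma)$ and*
$$
\int_\Gamma|\gamma z_k-h|\,(u_k\cdot n)^-\to0.
$$
*Then $z\in X_u$, $u\cdot\nabla z=r$, and $\gamma z=h$ on $\Gamma_u^-$.*

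**Proof.** Extend $\gamma z_k$ by zero where $u_k\cdot n=0$. Along a subsequence, $\gamma z_k\rightharpoonup^*\xi$ in $L^\infty(\Gamma)$. Since $u_k\to u$ in $L^2(\Omega)$ and in $L^2(\Gamma)$, formula (4) gives in the limit
$$
\int_\Omega(r\varphi+z\,u\cdot\nabla\varphi)=\int_\Gamma\big[\xi(u\cdot n)^+-h(u\cdot n)^-\big]\varphi.
$$
The assertions follow from the uniqueness of the trace. $\square$

**Lemma 4.** *For $\lambda>0$ and $h\in L^\infty(\Gamma)$, there is a unique $z=S_\lambda(u,h)\in X_u$ with*
$$
\lambda z+u\cdot\nabla z=0,\qquad\gamma z=h\ \text{ on }\Gamma_u^-.
$$
*It is linear in $h$, and $0\le h\le M$ implies $0\le z\le M$. If $u_k\rightharpoonup u$ in $H^1$, then $S_\lambda(u_k,h)\to S_\lambda(u,h)$ in $L^2(\Omega)$.*

**Proof.** If $h=0$, apply (4) to $z^2$ with $\varphi=1$. This gives $-2\lambda\|z\|^2=\int_{\Gamma_u^+}(\gamma z)^2dm_u$, which proves uniqueness.

For existence it suffices to treat $0\le h\le M$. Given $\epsilon>0$, we look for $z_\epsilon\in H^1(\Omega)$ such that
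$$
\epsilon(\nabla z_\epsilon,\nabla\varphi)+\int_\Omega(\lambda z_\epsilon+u\cdot\nabla z_\epsilon)\varphi+\int_\Gamma(u\cdot n)^-(z_\epsilon-h)\varphi=0\qquad\text{for all }\varphi\in H^1(\Omega).
$$
The bilinear form is bounded, and on the diagonal it equals $\epsilon\|\nabla z\|^2+\lambda\|z\|^2+\frac12\int_\Gamma z^2dm_u$. The Lax–Milgram lemma therefore applies.

Testing with $(z_\epsilon-M)^+$ and with $-z_\epsilon^-$ shows that $0\le z_\epsilon\le M$. Testing with $z_\epsilon$ then bounds $\epsilon\|\nabla z_\epsilon\|^2$. For smooth $\varphi$, we integrate the transport term by parts. The boundary integrand becomes $[z_\epsilon(u\cdot n)^+-h(u\cdot n)^-]\varphi$. Taking weak-star limits in $\Omega$ and on $\Gamma$, as in Lemma 3, gives the solution.

Finally, let $z_k=S_\lambda(u_k,h)$ and $z=S_\lambda(u,h)$. Lemma 3 and uniqueness give $z_k\rightharpoonup^*z$. By (5), $z_k^2=S_{2\lambda}(u_k,h^2)$, so the same argument gives $z_k^2\rightharpoonup^*S_{2\lambda}(u,h^2)=z^2$. Thus $z_k\to z$ in $L^2$. $\square$

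### 2.3. Weak Solutions

Write $B(w,v,u)=\int_\Omega(w\cdot\nabla)v\cdot u$. Let $w\in H_\sigma$ and $\rho\in L^\infty$ satisfy $\operatorname{div}(\rho w)=0$. Then
$$
B(\rho w,v,u)=-B(\rho w,u,v)\qquad\text{for all }u\in H^1(\Omega)^d,\ v\in V. \tag{6}
$$
Indeed, by smooth approximation of $u$ and $v$ we may take $\varphi=u\cdot v$ in (4), applied to $\rho\in X_w$. The boundary term vanishes because $v=0$ on $\Gamma_D$ and $w\cdot n=0$ on $\Gamma_3$.

**Definition 1** (Weak solution). *A pair $(u,\rho)\in H_\sigma\times L^\infty(\Omega)$ is a weak solution of (1), (2) if $u=u_g$ on $\Gamma_D$, $\rho_*\le\rho\le\rho^*$, $\operatorname{div}(\rho u)=0$, and*
$$
(\mu(\cdot,\rho)D(u),D(v))+\alpha\int_{\Gamma_3}u\cdot v-\kappa B(\rho u,v,u)=(\rho f,v)\qquad\text{for all }v\in V. \tag{7}
$$
*It is a weak solution of (1)–(3) if, in addition, $\gamma\rho=\rho_0$ almost everywhere on $\Gamma^-$.*

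For such a pair, $\Gamma_u^-=\Gamma^-$ and $dm_u=|u_g\cdot n|\,dS$. The pressure is recovered from (7) by de Rham's theorem.

## 3. Existence of Weak Solutions

### 3.1. The Density Operator

Let $\Theta(s)=1/s$ for $s\ge\frac12$, and $\Theta(s)=4-4s$ for $s\le\frac12$. Then $\Theta\in C^1(\mathbb R)$, $\Theta>0$, and $0\le s\Theta(s)\le1$ for $s\ge0$. For $\lambda>0$ and $u\in H_\sigma$, put
$$
a=S_\lambda(u,1),\qquad b=S_\lambda(-u,1),\qquad c=S_\lambda(u,\rho_0-\bar\rho),
$$
and define
$$
R_\lambda(u)=\bar\rho+\Theta(ab)\,bc. \tag{8}
$$

To interpret this formula, think of a smooth flow. Then $a=e^{-\lambda\tau_-}$ and $b=e^{-\lambda\tau_+}$, where $\tau_-$ is the time since entry and $\tau_+$ is the time until exit. Streamlines with $\tau_-+\tau_+\le\lambda^{-1}\ln2$ keep their inflow density, and streamlines that never meet the boundary receive the value $\bar\rho$. The proofs do not use this interpretation.

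**Lemma 5.** *The function $\rho=R_\lambda(u)$ has the following properties.*

1. *$\rho_*\le\rho\le\rho^*$ and $\operatorname{div}(\rho u)=0$.*
2. *On $\Gamma_u^-$,*
$$
\gamma\rho=\bar\rho+(\rho_0-\bar\rho)\,\gamma b\,\Theta(\gamma b). \tag{9}
$$
*Hence $\gamma\rho=\rho_0$ on $\Gamma_u^-\setminus E$, where $E=\{x\in\Gamma_u^-:\gamma b<\frac12\}$. Moreover, $m_u(E)\le2\lambda|\Omega|$.*
3. *If $u_k\rightharpoonup u$ in $H_\sigma$, then $R_\lambda(u_k)\to R_\lambda(u)$ in $L^p(\Omega)$ for every $p<\infty$.*

**Proof.** We have
$$
u\cdot\nabla a=-\lambda a,\qquad u\cdot\nabla b=\lambda b,\qquad u\cdot\nabla c=-\lambda c.
$$
By (5), $u\cdot\nabla(ab)=u\cdot\nabla(bc)=0$, and hence $u\cdot\nabla\rho=0$.

Linearity and positivity in Lemma 4 give $0\le a,b\le1$ and $(\rho_*-\bar\rho)a\le c\le(\rho^*-\bar\rho)a$. Multiplying the latter inequality by $b\,\Theta(ab)$ and using $0\le ab\,\Theta(ab)\le1$ proves the bounds on $\rho$.

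Formula (9) follows from (5), since $\gamma a=1$ and $\gamma c=\rho_0-\bar\rho$ on $\Gamma_u^-$. Next apply (4) to $1-b$ with $\varphi=1$. As $\gamma b=1$ on $\Gamma_u^+$, we obtain
$$
\int_{\Gamma_u^-}(1-\gamma b)\,dm_u=\lambda\int_\Omega b\le\lambda|\Omega|.
$$
The integrand on the left is nonnegative and exceeds $\frac12$ on $E$. This proves the second assertion.

The third follows from Lemma 4 and the uniform bounds on $a,b,c$. $\square$

### 3.2. Density-Dependent Viscosity

Below, $K=C(\|f\|+\|u^e\|_{H^1}+\kappa\|u^e\|_{H^1}^2)$, where $C$ depends only on $\Omega$, its boundary partition, $\alpha$, $\mu^*$ and $\rho^*$.

**Theorem 1** (Existence). *Assume (A1), (A2) and (H). For every $\lambda>0$, problem (1), (2) has a weak solution with $\rho=R_\lambda(u)$. There is a measurable set $E\subset\Gamma^-$ such that*
$$
\gamma\rho=\rho_0\ \text{ a.e. on }\Gamma^-\setminus E,\qquad\int_E|u_g\cdot n|\le2\lambda|\Omega|.
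$$
*Moreover, every weak solution of (1), (2) satisfies $\|u-u^e\|_V\le K/(\mu_*-\theta)$.*

**Proof.** Given $\hat w\in V$, put $w=u^e+\hat w$ and $\rho=R_\lambda(w)$. We seek $u=u^e+\hat u$, with $\hat u\in V$, such that
$$
(\mu(\cdot,\rho)D(u),D(v))+\alpha\int_{\Gamma_3}u\cdot v-\kappa B(\rho w,v,u)=(\rho f,v)\qquad\text{for all }v\in V. \tag{10}
$$
By Lemma 5 and (6), $B(\rho w,v,v)=0$ for $v\in V$. The bilinear form in (10) is thus bounded and coercive on $V$, and there is a unique solution $\hat u=:\mathcal T\hat w$.

Take $v=\hat u$ in (10). The convective term reduces to
$$
B(\rho w,\hat u,u)=B(\rho u^e,\hat u,u^e)+B(\rho\hat w,\hat u,u^e).
$$
Using (H) for the last term, we find
$$
\mu_*\|\hat u\|_V\le K+\theta\|\hat w\|_V. \tag{11}
$$
So $\mathcal T$ maps the closed ball of radius $K/(\mu_*-\theta)$ into itself. The derivation of (11) used only $\operatorname{div}(\rho w)=0$ and the bounds on $\rho$. With $w=u$, it therefore proves the estimate for every weak solution.

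Now let $\hat w_k\rightharpoonup\hat w$ in $V$, and let $w_k,\rho_k,u_k$ be the corresponding functions. By Lemma 5, $\rho_k\to\rho$ boundedly and in measure. The same is true of $\mu(\cdot,\rho_k)\to\mu(\cdot,\rho)$, and $\rho_kw_k\to\rho w$ in $L^4$. Subtract the two equations (10) and test with $u_k-u$. By (6),
$$
\mu_*\|u_k-u\|_V\le\|(\mu(\cdot,\rho_k)-\mu(\cdot,\rho))D(u)\|+C\|\rho_kw_k-\rho w\|_{L^4}\|u\|_{L^4}+C\|(\rho_k-\rho)f\|.
$$
The right-hand side tends to zero. Hence $\mathcal T$ is continuous and compact, and Schauder's theorem provides a fixed point. The statement about $E$ follows from Lemma 5. $\square$

The equations in Theorem 1 contain no regularization. The pair $(u,\rho)$ solves (1)–(3) exactly with the inflow density (9). Since $|u_g\cdot n|>0$ on $\Gamma^-$, the surface measure of $E$ also tends to zero with $\lambda$. Consequently, *the inflow densities for which (1)–(3) is solvable are dense in $L^p(\Gamma^-;[\rho_*,\rho^*])$ for every $p<\infty$.*

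### 3.3. Exact Attainment of the Inflow Density

Define the *trapped set* of $u\in H_\sigma$ by
$$
T_u=\{x\in\Omega:S_1(u,1)(x)=0\}.
$$

**Lemma 6.** *If $z\in X_u$, $u\cdot\nabla z=0$, and $\gamma z=0$ on $\Gamma_u^-$, then $z=0$ almost everywhere outside $T_u$. Moreover, $T_u$ exchanges no fluid with its complement or with the boundary:*
$$
\int_{T_u}u\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in C^1(\overline\Omega).
$$

**Proof.** Let $a=S_1(u,1)$. By (5), $za=S_1(u,0)=0$, which proves the first claim.

The functions $(1-a)^k$ vanish on $\Gamma_u^-$ and converge to the indicator function $1_{T_u}$. Also, $u\cdot\nabla(1-a)^k=ka(1-a)^{k-1}$ tends to zero boundedly. By Lemma 3, $u\cdot\nabla1_{T_u}=0$ and $\gamma1_{T_u}=0$ on $\Gamma_u^-$. The trace is nonnegative, so (4) with $\varphi=1$ shows that it also vanishes on $\Gamma_u^+$. Now (4) gives the second claim. $\square$

Let $\mu_-(x)$ and $\mu_+(x)$ be the minimum and maximum of $\mu(x,\cdot)$ on $[\rho_*,\rho^*]$.

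**Theorem 2** (Exact inflow density). *Assume (A1), (A2) and (H). There exist $u\in H_\sigma$, $\rho\in L^\infty(\Omega;[\rho_*,\rho^*])$ and a symmetric tensor field $\sigma\in L^2(\Omega)^{d\times d}$ such that $u=u_g$ on $\Gamma_D$, $\operatorname{div}(\rho u)=0$, $\gamma\rho=\rho_0$ on $\Gamma^-$, and*
$$
(\sigma,D(v))+\alpha\int_{\Gamma_3}u\cdot v-\kappa B(\rho u,v,u)=(\rho f,v)\qquad\text{for all }v\in V. \tag{12}
$$
*The identity $\sigma=\mu(x,\rho)D(u)$ holds almost everywhere outside $T_u$. Almost everywhere in $\Omega$,*
$$
\Big|\sigma-\frac{\mu_++\mu_-}{2}D(u)\Big|\le\frac{\mu_+-\mu_-}{2}|D(u)|. \tag{13}
$$

**Proof.** Let $(u_k,\rho_k)$ be given by Theorem 1 with $\lambda=1/k$, and put $\sigma_k=\mu(\cdot,\rho_k)D(u_k)$. The velocity bound does not depend on $k$. Along a subsequence,
$$
u_k\rightharpoonup u\text{ in }H^1,\qquad\sigma_k\rightharpoonup\sigma\text{ in }L^2,\qquad\rho_k\rightharpoonup^*\rho,\quad\rho_k^2\rightharpoonup^*q\text{ in }L^\infty.
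$$
Since $u_k\otimes u_k\to u\otimes u$ in $L^2$, we obtain (12).

The flux through the exceptional sets tends to zero, so Lemma 3 applies to both $\rho_k$ and $\rho_k^2$. It gives
$$
u\cdot\nabla\rho=u\cdot\nabla q=0,\qquad\gamma\rho=\rho_0,\quad\gamma q=\rho_0^2\ \text{ on }\Gamma^-.
$$
By (5) and Lemma 6, $q=\rho^2$ outside $T_u$. Therefore $\rho_k\to\rho$ in $L^2(\Omega\setminus T_u)$, and $\sigma=\mu(\cdot,\rho)D(u)$ on that set.

To prove (13), fix $0\le\varphi\in C_c^\infty(\Omega)$ and put
$$
v_k=\varphi(u_k-u)-\mathcal B[\nabla\varphi\cdot(u_k-u)]\in V\cap H_0^1(\Omega)^d.
$$
Then $v_k\to0$ in $L^4$, and $D(v_k)-\varphi D(u_k-u)\to0$ in $L^2$. By (7) and (6),
$$
(\sigma_k,D(v_k))=(\rho_kf,v_k)-\kappa B(\rho_ku_k,u_k,v_k)\to0.
$$
Consequently, $\int_\Omega\varphi\,\sigma_k:D(u_k)\to\int_\Omega\varphi\,\sigma:D(u)$.

The bounds $\mu_-\le\mu(\cdot,\rho_k)\le\mu_+$ imply
$$
\frac{|\sigma_k|^2+\mu_-\mu_+|D(u_k)|^2}{\mu_-+\mu_+}\le\sigma_k:D(u_k).
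$$
Multiply by $\varphi$, integrate, and use weak lower semi-continuity on the left. As $\varphi$ is arbitrary, $(\sigma,D(u))$ satisfies the same pointwise inequality. Completing the square gives (13). $\square$

Thus $(u,\rho)$ is a weak solution of (1)–(3) whenever $|T_u|=0$. It is also a weak solution whenever $\mu_-=\mu_+$, which gives the following result.

**Corollary 1.** *Assume (A1), (A2) and (H), and let $\mu=\mu(x)$. Then problem (1)–(3) has a weak solution. For the Stokes system, (A1) and (A2) suffice.*

**Remark 1.** Using $R_\lambda(-u)$ instead of $R_\lambda(u)$ gives Theorem 1 and Corollary 1 with the density prescribed on the outflow set. Hence both sign conditions allowed in [1, Theorem 1] are covered. Our densities are in general only bounded, and their boundary values are traces in the sense of Lemma 2.

We next give an exact result for density-dependent viscosity. It allows discontinuous inflow densities.

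**Theorem 3** (Small contrast). *Assume (A1) and (A2). Let $\kappa=0$, $\Gamma_3=\emptyset$, $\Gamma\in C^2$, $u_g\in W^{3/4,4}(\Gamma)^d$ and $\mu=\mu(\rho)$. Let $U$ be the Stokes flow with the same $u_g$ and $f$, constant density $\bar\rho$, and viscosity $\bar\mu=\mu(\bar\rho)$. Suppose that some $\Phi\in C^1(\overline\Omega)$ satisfies*
$$
M:=\max\Phi>0,\qquad U\cdot\nabla\Phi>0\ \text{ on }\{\Phi\ge0\}.
$$
*Then there is $\delta=\delta(\Omega,U,\Phi)>0$ such that (1)–(3) has a weak solution whenever*
$$
\max_{\rho_*\le s\le\rho^*}|\mu(s)-\bar\mu|+(\rho^*-\rho_*)\|f\|\le\delta\bar\mu,\qquad\rho_0=\bar\rho\ \text{ on }\Gamma^-\cap\{\Phi\le0\}.
$$

**Proof.** Let $P(F,h)\in V$ solve $(D(P),D(v))=(F,D(v))+(h,v)$ for all $v\in V$. Since $L^2\subset W^{-1,4}$, the $L^p$ theory of the Stokes problem in $C^2$ domains [15, Theorem IV.6.1] gives
$$
U\in W^{1,4}\subset C(\overline\Omega),\qquad\|P(F,h)\|_{W^{1,4}}\le C(\|F\|_{L^4}+\|h\|).
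$$
For any weak solution $(u,\rho)$ of (1), (2), the difference $e=u-U$ satisfies
$$
e=P\big((1-\mu(\rho)/\bar\mu)\,D(e+U),\ (\rho-\bar\rho)f/\bar\mu\big).
$$
For small $\delta$, the right-hand side is a contraction in $e$, both on $V$ and on $V\cap W^{1,4}$. The two fixed points coincide, so $\|e\|_{L^\infty}\le C\delta(1+\|U\|_{W^{1,4}})$. After decreasing $\delta$, every such solution satisfies
$$
u\cdot\nabla\Phi\ge c_0:=\tfrac12\min_{\{\Phi\ge0\}}U\cdot\nabla\Phi\quad\text{on }\{\Phi\ge0\}.
$$

Take the solution of Theorem 1 with $\lambda=c_0/(2M)$. With $b=S_\lambda(-u,1)$, set
$$
z=\frac12-b+\frac{\Phi}{2M},\qquad y=(z^+)^2(\Phi^+)^2.
$$
On $\{\Phi\ge0\}$ we have $u\cdot\nabla z\ge-\lambda+c_0/(2M)=0$. Thus $u\cdot\nabla y\ge0$ in $\Omega$, by (5). On $\Gamma_u^+$ we have $\gamma b=1$, so $\gamma y=0$ there. Formula (4) yields
$$
0\le\int_\Omega u\cdot\nabla y=-\int_{\Gamma^-}\gamma y\,dm_u.
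$$
Therefore $\gamma y=0$ on $\Gamma^-$, and $\gamma b>\frac12$ on $\Gamma^-\cap\{\Phi>0\}$. By (9), $\gamma\rho=\rho_0$ on this set. On the rest of $\Gamma^-$, (9) gives $\gamma\rho=\bar\rho=\rho_0$. $\square$

For example, let $\Omega$ be a smooth domain inside the pipe $\{|x_1|<L,\ |x'|<1\}$, containing the origin. Take $f=0$, $U=(1-|x'|^2)e_1$ and $u_g=U|_\Gamma$. For $0<t<\frac13$, the function $\Phi=1-|x'|^2-2t+tx_1/L$ satisfies the hypothesis. If the viscosity contrast is small, Theorem 3 then applies to every measurable inflow density that equals $\bar\rho$ in the wall layer $\{1-|x'|^2\le3t\}$.

## 4. Optimal Control Problem

Let $\mathcal F\subset L^2(\Omega)^d$ and $\mathcal G\subset H^{1/2}(\Gamma)^d$ be nonempty, closed and convex. Assume (A1), and assume that (A2) and (H) hold for every $g\in\mathcal G$. The extension $u^e$ and the constant $\theta$ may depend on $g$, and so may the inflow set. We minimize
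$$
J(u,\rho,f,g)=\widehat J(u,\rho)+\frac{\alpha_f}{2}\|f\|^2+\frac{\alpha_g}{2}\|g\|_{H^{1/2}}^2,
$$
where $\widehat J$ is real-valued and bounded below, and $\alpha_f,\alpha_g\ge0$. We require $\mathcal F$ to be bounded if $\alpha_f=0$, and $\mathcal G$ to be bounded if $\alpha_g=0$.

**Definition 2** (Admissible sets). *Consider quadruples $(u,\rho,f,g)$ with $(f,g)\in\mathcal F\times\mathcal G$ and $(u,\rho)$ a weak solution of (1), (2). For $\lambda>0$, the set $\mathcal Z_\lambda$ consists of those with $\rho=R_\lambda(u)$. The set $\mathcal Z_0$ consists of those that satisfy (3).*

The constraint $\rho=R_\lambda(u)$ plays the role of Frolov's representation in [1]. Every element of $\mathcal Z_\lambda$ satisfies (3) outside a set of flux at most $2\lambda|\Omega|$, whatever the controls.

**Theorem 4** (Existence of optimal solutions).

*(a) Let $\widehat J$ be sequentially lower semi-continuous for weak $H^1$ convergence of $u$ and strong $L^2$ convergence of $\rho$. Then $J$ attains its minimum on $\mathcal Z_\lambda$ for every $\lambda>0$.*

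*(b) Let $\mu=\mu(x)$, and let $\widehat J$ be sequentially lower semi-continuous for weak $H^1$ convergence of $u$ and weak-star convergence of $\rho$. Then $J$ attains its minimum on $\mathcal Z_0$ in each of the following cases:*

1. *bounded subsets of $\mathcal F$ are relatively compact in $L^2$;*
2. *$\kappa=0$, $\rho_*>0$, $\widehat J$ is independent of $\rho$, and*
$$
\mathcal F=\{f\in L^2(\Omega)^d:\ \underline f_i\le f_i\le\overline f_i,\ i=1,\dots,d\}
$$
*with measurable, possibly infinite, bounds $\underline f_i\le0\le\overline f_i$.*

**Proof.** The admissible sets are nonempty by Theorem 1 and Corollary 1. Let $(u_k,\rho_k,f_k,g_k)$ be a minimizing sequence. The controls are bounded, so we may assume that $f_k\rightharpoonup f\in\mathcal F$ and $g_k\rightharpoonup g\in\mathcal G$.

Let $u^e$ and $\theta$ correspond to $g$ in (H), and set $u_k^e=u^e+\mathcal E(g_k-g)$. These extensions are bounded in $H^1$ and converge to $u^e$ in $L^4$. For large $k$, they therefore satisfy (H) for $g_k$ with the constant $(\theta+\mu_*)/2$. Theorem 1 now bounds $u_k$ in $H^1$. After extraction, $u_k\rightharpoonup u$ in $H_\sigma$, and $u=u_g$ on $\Gamma_D$.

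*Case (a).* Lemma 5 gives $\rho_k\to\rho=R_\lambda(u)$ in every $L^p$, $p<\infty$. Hence $\mu(\cdot,\rho_k)D(u_k)\rightharpoonup\mu(\cdot,\rho)D(u)$ and $\rho_kf_k\rightharpoonup\rho f$ in $L^2$. We can pass to the limit in (7), so $(u,\rho,f,g)\in\mathcal Z_\lambda$. It is a minimizer by lower semi-continuity.

*Case (b).* Extract a further subsequence with $\rho_k\rightharpoonup^*\rho$, $\rho_k^2\rightharpoonup^*q$, and $\rho_kf_k\rightharpoonup F$ in $L^2$. By Lemma 3, $u\cdot\nabla\rho=u\cdot\nabla q=0$, and the inflow traces of $\rho$ and $q$ are $\rho_0$ and $\rho_0^2$. Equation (7) holds in the limit with $F$ in place of $\rho f$.

In case 1, $f_k\to f$ strongly. Thus $F=\rho f$, and we conclude as before.

In case 2, $F$ need not equal $\rho f$. We define instead
$$
\tilde\rho=\sqrt q,\qquad\tilde f=F/\tilde\rho.
$$
Then $\rho_*\le\tilde\rho\le\rho^*$. By (5), $\tilde\rho$ satisfies the continuity equation and (3). Since $\kappa=0$ and $\mu=\mu(x)$, the pair $(u,\tilde\rho)$ satisfies (7) with the control $\tilde f$.

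Passing to the limit in $\rho_k\underline f_i\le\rho_kf_{k,i}\le\rho_k\overline f_i$, on sets where the bound in question is bounded, gives $\rho\underline f_i\le F_i\le\rho\overline f_i$. As $\rho\le\tilde\rho$ and $\underline f_i\le0\le\overline f_i$, it follows that $\tilde f\in\mathcal F$. Finally, $\rho_k^2\rightharpoonup^*\tilde\rho^2$ implies $\|\rho_k\tilde f/\tilde\rho\|\to\|\tilde f\|$. Hence
$$
\|\tilde f\|^2=\lim_{k\to\infty}\big(f_k,\rho_k\tilde f/\tilde\rho\big)\le\|\tilde f\|\liminf_{k\to\infty}\|f_k\|.
$$
So $(u,\tilde\rho,\tilde f,g)\in\mathcal Z_0$, and its cost does not exceed the infimum. $\square$

Part (a) covers velocity tracking, density tracking, the enstrophy, and the dissipation $\int_\Omega\mu(x,\rho)|D(u)|^2$. Case 2 of part (b) includes unconstrained distributed controls.

## 5. Conclusions

The operator $R_\lambda$ removes the need for a stream function in the existence theory of steady nonhomogeneous flows. Under (A1), (A2) and (H), it yields weak solutions of the complete three-dimensional problem when the viscosity depends only on position. When the viscosity depends on the density, it yields exact solutions of the equations for a dense set of inflow densities. It also gives optimal controls in the classes described in Theorem 4.

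Exact solvability for every inflow density, with density-dependent viscosity and large three-dimensional data, is left open. Theorem 2 confines the possible failure of the stress law to the trapped set. Uniqueness and optimality conditions, which [1] also studies in the planar setting, have not been addressed here.
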